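\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amssymb,amsmath,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{problem}{Problem Statement}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tri}{\triangle}

\title{\LARGE \bf Optimal Leaders in Two-Dimensional Formations\\ Form a Triangular Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine where to place $k$ leaders in a two-dimensional lattice formation of $n$ agents running a noisy consensus protocol. As $k$ and $n/k$ tend to infinity, at any relative rate, every optimal leader set approaches a triangular lattice around all but a vanishing fraction of its leaders, even when the network is a square grid. This holds on the torus for all translation-invariant, finite-range weights, for noise-free and noise-corrupted leaders, and for both coherence and convergence rate. We compute the optimal value up to and including the term that depends on the pattern, and we give an $O(k\log^2k)$ algorithm that attains it. On the triangular mesh, for fixed compatible $k$ and large compatible $n$, every optimal set is exactly a triangular lattice. The proofs reduce leader selection to the recently proved universal optimality of the triangular lattice for pair energies.
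\end{abstract}

\section{INTRODUCTION}

In a leader-follower consensus system, a few agents know the reference trajectory and the others track it through noisy relative measurements. The total steady-state variance of the tracking error measures the \emph{coherence} of the formation, and the \emph{$k$-leader selection problem} asks for the $k$ leaders that minimize it~\cite{PB10}.

The problem is NP-hard on general graphs~\cite{MS12,Li18}. The available methods include convex relaxation~\cite{LFJ14}, greedy selection~\cite{CBP14}, and column subset selection with extra leaders~\cite{YB26}. One-dimensional formations are well understood. Patterson, McGlohon, and Dyagilev~\cite{PMD14} find optimal leaders on weighted paths and rings in polynomial time, and on uniform rings evenly spaced leaders are optimal~\cite{FL16,PYZ17}. The paper~\cite{PMD14} asks about other topologies, noise-corrupted leaders, and convergence rate; the last is treated in one dimension in~\cite{PMD16}. These solutions depend on the fact that leaders cut a line into independent pieces. For two-dimensional lattices there are logarithmic scaling laws~\cite{BH07,B12} and numerical experiments~\cite{LFJ14}, but we know of no description of the optimal leader sets and no sharp formula for their performance.

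In this work, we give both. For example, on the square-grid torus with noise-free leaders, $n/k\to\infty$, and $k\ge\log^2(n/k)$, the minimum total variance is
\begin{equation}\label{square.eq}
\frac{n}{8\pi}\log\left[\frac{8n}{\pi k}\,\log\frac{(C_\tri+o(1))\,n}{k}\right],
\qquad C_\tri=\frac{64\pi^2e^{2\gamma}}{3\,\Gamma(1/3)^6}\approx1.807,
\end{equation}
where $\gamma$ is Euler's constant. Every sequence of leader sets that attains (\ref{square.eq}) is locally triangular. No periodicity or separation is assumed of the competing sets.

The main difficulty is that the variance is not a sum over pairs of leaders, and the pattern affects it only at relative order $\log^{-2}(n/k)$. We bound the response at each frequency from below by a pair energy of \emph{weighted} leaders, and we remove the weights by randomly relocating a few leaders. We then apply the universal optimality of the triangular lattice, conjectured by Cohn and Kumar~\cite{CK07} and proved in the recent preprint~\cite{OAI26}. We use that theorem as a black box. Section~\ref{examples.sec} records what follows without it.

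Several ideas come from continuum problems. Many small absorbers are known to act, to leading order, like a uniform potential~\cite{RT75}. Matched asymptotics relate the first eigenvalue of a domain with a fixed number of small traps to a Coulomb energy~\cite{KTW05}, and select the triangular arrangement among lattices of traps~\cite{PIW22}. Sandier and Serfaty~\cite{SS12} derived the Coulomb energy of infinitely many points from the Ginzburg--Landau model, and its periodic minimizers are studied in~\cite{MuS26,Rig26}. Our product trial functions are in the spirit of Luttinger's variational bound~\cite{L76}.

Section~\ref{problem.sec} describes the model. Section~\ref{algorithm.sec} gives the algorithm, the matching bounds, and the main theorems. Section~\ref{examples.sec} evaluates the constants, and Section~\ref{conclusion.sec} concludes.

\section{Problem Formulation}\label{problem.sec}

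\subsection{System Model}

Let $X\subset\mR^2$ be a lattice of covolume one. Let $\omega:X\to[0,\infty)$ be an even function whose support is finite and generates $X$. The agents are the $n=N^2$ points of $V=X/NX$, and the weighted Laplacian is
\[
(Lf)(x)=\sum_e\omega(e)\big(f(x)-f(x+e)\big).
\]
We assume that $\frac12\sum_e\omega(e)ee^T=I$. This can always be arranged by an area-preserving linear change of coordinates and a common rescaling of all weights and gains. Geometric statements refer to these coordinates. The square grid with unit weights already has this form.

Let $D_S$ be the diagonal indicator matrix of the leader set $S$, and fix a leader gain $\kappa\in(0,\infty]$. The tracking error $z$ obeys $\dot z=-(L+\kappa D_S)z+\text{(unit white noise)}$. Finite $\kappa$ models noise-corrupted leaders~\cite{LFJ14}, and $\kappa=\infty$ fixes the leaders' errors at zero. For $\mu\ge0$, put
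\[
\Gamma_S^\mu=(L+\kappa D_S+\mu I)^{-1},\qquad \Gamma_S=\Gamma_S^0 .
\]
For $\kappa=\infty$, this means the inverse of the follower block, padded with zeros.

Throughout, $c$ and $C$ denote positive constants that depend only on $X,\omega,\kappa$. For a lattice $\Lambda$, let $\Lambda^*=\{p:p\cdot\Lambda\subset2\pi\mathbb Z\}$. Let $\cP$ be a set of shortest representatives of $N^{-1}X^*$ modulo $X^*$. The vectors $\chi_p(x)=n^{-1/2}e^{ip\cdot x}$, $p\in\cP$, form an orthonormal eigenbasis of $L$, and we write $f_p=\chi_p^*f$. The eigenvalues $\lambda_p=\sum_e\omega(e)(1-\cos p\cdot e)$ satisfy
\begin{equation}\label{symbol.eq}
c|p|^2\le\lambda_p\le|p|^2,\qquad |p|^2-\lambda_p\le C|p|^4 .
\end{equation}
At most $Cnr^2$ nonzero points of $N^{-1}X^*$ have $|p|\le r$. We estimate sums over frequencies by applying this bound to dyadic annuli.

Let $\rho_s$ be the return probability at time $s$ of the walk on the infinite lattice $X$ with jump rates $\omega$. By (\ref{symbol.eq}), $\rho_s=(4\pi s)^{-1}+O(s^{-2})$. Hence there is a constant $\beta$ such that, as $\tau\to\infty$,
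\begin{equation}\label{beta.eq}
\int_0^\infty e^{-s/\tau}\rho_s\,ds=\frac{\log\tau}{4\pi}+\beta+O\Big(\frac{\log\tau}{\tau}\Big),\qquad
\int_0^\tau\rho_s\,ds=\frac{\log\tau+\gamma}{4\pi}+\beta+O\Big(\frac1\tau\Big).
\end{equation}

\subsection{Performance Measures}

The total steady-state variance and the time constant of the formation are
\[
R(S)=\tfrac12\tr\Gamma_S,\qquad T(S)=\|\Gamma_S\|.
\]
For $\kappa=\infty$, $R$ is the objective of~\cite{PMD14} and $1/T$ is the convergence rate of~\cite{PMD16}.

It is convenient to express $R$ as a time as well. Put
\[
\phi(\lambda,\tau)=\frac{\tau}{1+\lambda\tau},\qquad
\Phi(\tau)=\sum_{p\in\cP}\phi(\lambda_p,\tau)=\tr(L+I/\tau)^{-1},
\]
and define $\tau(S)$ by $\Phi(\tau(S))=2R(S)$. The leaders then give the same coherence as a feedback gain $1/\tau(S)$ at every agent. Since $\Phi$ is increasing, $R$ and $\tau$ have the same minimizers.

Completing squares gives Thomson's principle in the form
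\begin{equation}\label{thomson.eq}
f^*\Gamma_S^\mu f=\min_{\operatorname{supp}\sigma\subseteq S}\Big\{\sum_{p\in\cP}\frac{|f_p-\sigma_p|^2}{\lambda_p+\mu}+\frac{\|\sigma\|^2}{\kappa}\Big\}.
\end{equation}
When $\mu=0$, the term $p=0$ is replaced by the constraint $\sigma_0=f_0$. The minimizer is $\sigma=f-(L+\mu I)\Gamma_S^\mu f$. It is nonnegative when $f$ is, because $\Gamma_S^\mu$ has nonnegative entries.

\subsection{The $k$-Leader Selection Problem}

\begin{problem}
Minimize $R(S)$, or $T(S)$, over sets $S\subset V$ with $|S|\le k$.
\end{problem}

Adding a leader increases neither objective, so we take $|S|=k$. We write
\[
\ell=\sqrt{n/k},\qquad a=\frac{1}{4\pi}\log\frac nk,\qquad A_0=\int_0^\ell\rho_s\,ds=\frac a2+O(1),
\]
and assume that the mean spacing $\ell$ exceeds a large constant. At least $c(1+n/\tau)$ frequencies have $\lambda_p\le1/\tau$ when $\tau$ is large. Therefore, for $\tau$ comparable to $a\ell^2$,
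\begin{equation}\label{slope.eq}
\Phi'(\tau)=\sum_p(1+\lambda_p\tau)^{-2}\ge c\,(1+k/a).
\end{equation}

\section{Leader Selection Algorithm}\label{algorithm.sec}

We first state the results on planar point sets that we need. We then construct a leader set and bound its cost, bound the cost of every other set, and compare the two.

\subsection{Gaussian Energies of Point Sets}

Let $K_t(y)=(4\pi t)^{-1}e^{-|y|^2/4t}$. For a periodic set $Y\subset\mR^2$ of density one, with points $y_1,\dots,y_k$ in a period cell, put
\[
\Theta_Y(t)=\frac1k\sum_{i=1}^k\sum_{y\in Y}K_t(y_i-y).
\]
Let $\tri$ be the triangular lattice of covolume one.

\begin{fact}[Periodic Gaussian case of \cite{OAI26}]\label{uo.fact}
For every periodic set $Y$ of density one and every $t>0$, $\Theta_Y(t)\ge\Theta_\tri(t)$.
\end{fact}

\begin{fact}[Hecke points \cite{COU01}]\label{hecke.fact}
As $k\to\infty$, the lattices that contain $X$ with index $k$ become equidistributed, and in particular dense, in the space of planar lattices modulo rotation and scaling.
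\end{fact}

For a lattice $\Lambda$ of covolume one, Poisson summation gives $\Theta_\Lambda(t)=\sum_{\xi\in\Lambda^*}e^{-t|\xi|^2}$. In particular, $0\le\Theta_\tri(t)-1\le Ce^{-t}/t$. Define $w(\Lambda)$ by
\[
\int_\epsilon^\infty(\Theta_\Lambda(t)-1)\,dt=\frac{\log(1/\epsilon)-\gamma}{4\pi}+w(\Lambda)+O(\epsilon).
\]
The function $w$ is continuous, and the error is uniform on compact sets of lattices. By (\ref{beta.eq}),
\begin{equation}\label{A.eq}
A(\Lambda):=a+\beta+\frac1\kappa+w(\Lambda)=A_0+\frac1\kappa+\int_{1/\ell}^\infty(\Theta_\Lambda(t)-1)\,dt+O(1/\ell).
\end{equation}
We write $A=A(\tri)$.

\subsection{Leader Selection for a Lattice Formation}

A triangular lattice with $k$ points usually does not fit on the torus. Algorithm~\ref{lattice.alg} takes the best-separated lattice that does fit and rounds it to the agents.

\begin{algorithm}
\caption{Leader selection in a two-dimensional formation.}\label{lattice.alg}
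\begin{algorithmic}
\State \textbf{Input:} a basis matrix $E$ of $NX$, and $k$
\State \textbf{Output:} a set $S_\Lambda$ of $k$ leaders
\For{each divisor $i$ of $k$ and each $0\le j<k/i$}
\State find a shortest nonzero vector of the lattice $E\left[\begin{smallmatrix}i&j\\0&k/i\end{smallmatrix}\right]^{-1}\mathbb Z^2$
\EndFor
\State $\Lambda\gets$ a lattice for which this vector is longest
\State \textbf{return} $S_\Lambda=\{[y]:y\in\Lambda/NX\}$, where $[y]$ is an agent nearest to $y$
\end{algorithmic}
\end{algorithm}

The loop lists the $O(k\log k)$ lattices that contain $NX$ with index $k$, and Gauss reduction handles each in $O(\log k)$ arithmetic operations. Up to rotation, $\tri$ is the only lattice of covolume one that maximizes the shortest vector. By Fact~\ref{hecke.fact}, the shape of $\Lambda/\ell$ therefore tends to $\tri$ as $k\to\infty$. In particular, these shapes lie in a compact set, so the points of $\Lambda$ and their roundings are $c\ell$-separated.

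Separation has two consequences. First, for $c\ell$-separated points $x_j$ of $\mR^2/NX$ and $0<s\le C\ell^2$,
\begin{equation}\label{sieve.eq}
\frac1n\sum_{r\in N^{-1}X^*}e^{-s|r|^2}\Big|\sum_j\alpha_je^{-ir\cdot x_j}\Big|^2\le\frac Cs\|\alpha\|^2 .
\end{equation}
Indeed, the left side is the quadratic form of the periodized kernel $K_s$, whose row sums are at most $C/s$. Second, for $\sigma$ supported on $S_\Lambda$,
\begin{equation}\label{short.eq}
\int_0^\ell\sigma^*e^{-sL}\sigma\,ds=\big(A_0+O(1/\ell)\big)\|\sigma\|^2 .
\end{equation}
This holds because, by its fourth moment, the walk has moved a distance $c\ell$ at a given time $s\le\ell$ with probability $O(\ell^{-2})$.

For $p\notin\Lambda^*\setminus\{0\}$, define
\[
\psi(p)=\ell^2\Big(A_0+\frac1\kappa\Big)+\sum_{\xi\in\Lambda^*\setminus\{0\}}\frac{e^{-\ell|p+\xi|^2}}{|p+\xi|^2},\qquad \bar\tau=\psi(0).
\]
By (\ref{A.eq}), $\bar\tau=\ell^2A(\Lambda/\ell)+O(\ell)$. Let $B$ be a half-open Voronoi cell of $\Lambda^*$ at the origin. The function $\psi$ is even, and its Hessian on $B$ is at most $C\sum_{\xi\ne0}|\xi|^{-4}\le C\ell^4$. Restoring the term $\xi=0$ makes $\psi$ periodic. Thus, for $p\in B\setminus\{0\}$ and $\xi\in\Lambda^*$,
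\begin{equation}\label{psi.eq}
\psi(p)\le\bar\tau+C\ell^4|p|^2,\qquad \psi(p+\xi)\le\bar\tau+C|p|^{-2}.
\end{equation}

\begin{lemma}\label{trial.lem}
Suppose the frequencies of $f$ are distinct modulo $\Lambda^*$ and none lies in $\Lambda^*\setminus\{0\}$. Then
\[
(f^*\Gamma_{S_\Lambda}f)^{1/2}\le\Big(\sum_p\phi(\lambda_p,\psi(p))|f_p|^2\Big)^{1/2}+C\sqrt\ell\,\|f\|.
\]
\end{lemma}
\begin{proof}
Put $z_p=1/(1+\lambda_p\psi(p))$. In (\ref{thomson.eq}), let $\sigma$ take the value
\[
\alpha_y=\ell^2n^{-1/2}\sum_pz_pf_pe^{ip\cdot y}
\]
at $[y]$. Orthogonality of the characters of $\Lambda/NX$ gives $\sigma_0=f_0$ and $\|\sigma\|^2=\ell^2\sum_pz_p^2|f_p|^2\le\ell^2\|f\|^2$. It also shows that the unrounded coefficient $\tilde\sigma_r=n^{-1/2}\sum_y\alpha_ye^{-ir\cdot y}$ equals $z_pf_p$ if $r\in p+\Lambda^*$ for a frequency $p$ of $f$, and is zero otherwise.

Since $1/\lambda=\int_0^\ell e^{-s\lambda}ds+e^{-\ell\lambda}/\lambda$, the cost of $\sigma$ is
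\[
\int_0^\ell(f-\sigma)^*e^{-sL}(f-\sigma)\,ds+\sum_{r\in\cP\setminus\{0\}}\frac{e^{-\ell\lambda_r}}{\lambda_r}|f_r-\sigma_r|^2+\frac{\|\sigma\|^2}{\kappa}.
\]
We delete $f$ from the first term and replace $\sigma_r$ by $\tilde\sigma_r$ in the second. By the triangle inequality, the first change alters the square root of the cost by at most $\sqrt\ell\|f\|$. For the second, put $d_y=[y]-y$, so that $|d_y|\le C$ and
\[
|\sigma_r-\tilde\sigma_r|^2\le\frac{|r|^2}{n}\int_0^1\Big|\sum_y\alpha_yd_ye^{-ir\cdot(y+\theta d_y)}\Big|^2d\theta .
\]
By (\ref{symbol.eq}) and (\ref{sieve.eq}), this change alters the square root by at most $C\|\sigma\|/\sqrt\ell\le C\sqrt\ell\|f\|$.

By (\ref{symbol.eq}), $e^{-\ell\lambda_r}/\lambda_r$ and $e^{-\ell|r|^2}/|r|^2$ differ by at most $Ce^{-c\ell|r|^2}$. These errors sum to $O(\ell)$ over a coset of $\Lambda^*$. With (\ref{short.eq}), the modified cost is therefore at most
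\[
\sum_p|f_p|^2\Big[\frac{(1-z_p)^2}{\lambda_p}+z_p^2\psi(p)+C\ell\Big]=\sum_p|f_p|^2\big[\phi(\lambda_p,\psi(p))+C\ell\big],
\]
where the fraction is absent for $p=0$.
\end{proof}

\begin{lemma}\label{upper.lem}
Both $\tau(S_\Lambda)$ and $T(S_\Lambda)$ are at most $\ell^2\big(A(\Lambda/\ell)+C\log a/a\big)$.
\end{lemma}
\begin{proof}
\emph{Coherence.} Write $\Gamma=\Gamma_{S_\Lambda}$. We bound $\chi_p^*\Gamma\chi_p$ by Lemma~\ref{trial.lem} when $|p|\le\sqrt a/\ell$ and $p\notin\Lambda^*\setminus\{0\}$. There are $O(ak)$ such $p$, each with $\phi(\lambda_p,\psi(p))\le Ca\ell^2$. The errors in that lemma thus total $O(a^{3/2}k\ell^{3/2})=O(n/a^2)$. For the other $p$, taking $\sigma=0$ gives the bound $1/\lambda_p=\phi(\lambda_p,\infty)$.

For $\psi\ge\bar\tau$ we have
\[
\phi(\lambda,\psi)-\phi(\lambda,\bar\tau)\le\min\Big\{\frac{\psi-\bar\tau}{(1+\lambda\bar\tau)^2},\ \frac1{\lambda^2\bar\tau}\Big\}.
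\]
We sum these differences using (\ref{psi.eq}). The frequencies with $|p|>\sqrt a/\ell$ contribute $O(n/a^2)$. Those in $B$ contribute at most
\[
C\sum_{p\in B}\frac{\ell^4|p|^2}{(1+a\ell^2|p|^2)^2}\le\frac{Cn\log a}{a^2}.
\]
The remaining frequencies in the cell $B+\xi$, $\xi\ne0$, contribute at most
\[
\frac{C\ell^2}{a(\ell|\xi|)^4}\sum_{p\in B}\min\Big\{1,\frac1{a\ell^2|p|^2}\Big\}\le\frac{C\ell^2}{a(\ell|\xi|)^4}\Big(1+\frac{k\log a}{a}\Big).
\]
Hence $2R(S_\Lambda)\le\Phi(\bar\tau)+C(1+k/a)\,\ell^2\log a/a$, and (\ref{slope.eq}) gives the bound on $\tau(S_\Lambda)$.

\emph{Convergence rate.} Let $\Gamma f=Tf$, with $\|f\|=1$ and $T=T(S_\Lambda)$. We may assume $T\ge\bar\tau$. Then $Lf=f/T-\sigma$ for some $\sigma$ supported on $S_\Lambda$. For $p\notin B$ we have $\lambda_p\ge c/\ell^2\ge2/T$, so $|\sigma_p|/\lambda_p\le|f_p|\le2|\sigma_p|/\lambda_p$. By (\ref{sieve.eq}), $\sum_{|p|\le r}|\sigma_p|^2\le Cr^2\|\sigma\|^2$ for $r\ge c/\ell$. Using (\ref{short.eq}),
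\[
\frac1T\ge f^*Lf\ge\sum_{p\notin B}\frac{|\sigma_p|^2}{\lambda_p}\ge\Big(A_0-\frac C\ell\Big)\|\sigma\|^2-\ell\sum_{p\in B}|\sigma_p|^2\ge ca\|\sigma\|^2 .
\]
It follows that $\sum_{p\notin B}|f_p|^2\le C\ell^2\|\sigma\|^2\le C/a^2$.

Let $f'$ be the part of $f$ with frequencies in $B$. Since $\Gamma\succeq Tff^*$, we have $f'^*\Gamma f'\ge T(1-C/a^2)$. On $B$, (\ref{psi.eq}) gives
\[
\lambda_p+1/\psi(p)\ge c|p|^2+1/\bar\tau-C|p|^2/a^2\ge1/\bar\tau .
\]
Lemma~\ref{trial.lem} then gives $f'^*\Gamma f'\le(\sqrt{\bar\tau}+C\sqrt\ell)^2$. Thus $T\le\bar\tau+C\ell^2/a$.
\end{proof}

\subsection{Lower Bound for an Arbitrary Leader Set}

Fix any set $S$ of $k$ leaders. For a probability vector $q$ on $S$, put $\hat q(p)=\sum_xq(x)e^{-ip\cdot x}$, and define
\begin{equation}\label{taumu.eq}
\tau_\mu=\min_q\Big\{\sum_{p\in\cP\setminus\{0\}}\frac{|\hat q(p)|^2}{\lambda_p+\mu}+\frac{n\|q\|^2}{\kappa}\Big\}.
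\end{equation}
The next lemma bounds the response at each frequency by this weighted pair energy.

\begin{lemma}\label{product.lem}
For every $p\in\cP$, $\ \chi_p^*\Gamma_S\chi_p\ge\phi(\lambda_p,\tau_{\lambda_p})$.
\end{lemma}
\begin{proof}
Let $u$ be real, and zero on $S$ if $\kappa=\infty$. We have
\[
|e^{ip\cdot e}u(x+e)-u(x)|^2=(u(x+e)-u(x))^2+2(1-\cos p\cdot e)\,u(x)u(x+e)
\]
and $\sum_xu(x)u(x+e)\le\|u\|^2$. So the pointwise product $f=\chi_pu$ satisfies
\[
f^*(L+\kappa D_S)f\le n^{-1}u^T(L+\kappa D_S+\lambda_pI)u,\qquad \chi_p^*f=n^{-1}\one^Tu .
\]
Insert these into $\chi_p^*\Gamma_S\chi_p\ge2\operatorname{Re}\chi_p^*f-f^*(L+\kappa D_S)f$ and maximize over $u$. The result is $\chi_p^*\Gamma_S\chi_p\ge n^{-1}\one^T\Gamma_S^\mu\one$ with $\mu=\lambda_p$.

Now apply (\ref{thomson.eq}) to $\one$. The minimizer is nonnegative, so it has the form $\sigma=znq$ with $z\ge0$. Hence $n^{-1}\one^T\Gamma_S^\mu\one=\min_z\{(1-z)^2/\mu+z^2\tau_\mu\}=\phi(\mu,\tau_\mu)$, where $z=1$ if $\mu=0$.
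\end{proof}

The rescaled set $Y_S=(S+NX)/\ell$ has density one and period lattice $\sqrt kX$. Define its \emph{defect} by
\[
\delta(S)=\min\Big\{1,\ \inf_Y\Big[\int_1^2(\Theta_Y(t)-\Theta_\tri(t))\,dt+\frac{|Y_S\setminus Y|}{k}\Big]\Big\}.
\]
Here $Y$ ranges over sets of density one with the same periods, and points are counted per period. By Fact~\ref{uo.fact}, $\delta(S)\ge0$.

\begin{lemma}\label{weights.lem}
Let $\mu=m/\ell^2\le\max_p\lambda_p$. If $m>a^2$, then $\tau_\mu\ge c\ell^2$. If $0\le m\le a^2$, then
\[
\tau_\mu/\ell^2\ge A+\delta(S)-C\log(1+m)-C\log^2a/a .
\]
\end{lemma}
\begin{proof}
Fix $q$. The weights $u_i=kq_i$ have mean one and variance $v^2=k\|q\|^2-1$. The expression in (\ref{taumu.eq}) equals
\[
\int_0^\infty e^{-\mu s}J(s)\,ds+\frac{\ell^2(1+v^2)}{\kappa},\qquad
J(s)=\sum_{p\in\cP\setminus\{0\}}|\hat q(p)|^2e^{-s\lambda_p}=nq^Te^{-sL}q-1\ge0 .
\]

\emph{Short times.} Keeping only the diagonal of $e^{-sL}$ gives $J(s)\ge\ell^2(1+v^2)\rho_s-1$. Integrating over all $s$ proves the first claim. For $m\le a^2$ we get
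\begin{equation}\label{early.eq}
\ell^{-2}\int_0^\ell e^{-\mu s}J(s)\,ds\ge A_0+av^2/3-Ca^3/\ell .
\end{equation}

\emph{Later times.} Let $y_1,\dots,y_k$ represent $Y_S$, let $\tilde K_t$ be the periodization of $K_t$, and put
\[
\Theta_q(t)=\frac1k\sum_{i,j}u_iu_j\tilde K_t(y_i-y_j)=\sum_{p\in N^{-1}X^*}|\hat q(p)|^2e^{-\ell^2t|p|^2}.
\]
We have $\lambda_p\le|p|^2$ on $\cP$. Also, $\hat q$ is $X^*$-periodic and $\sum_{p\in\cP}|\hat q(p)|^2=\ell^2(1+v^2)$. Hence, for $s\ge1$,
\begin{equation}\label{late.eq}
J(s)\ge\Theta_q(s/\ell^2)-1-C\ell^2(1+v^2)e^{-cs}.
\end{equation}

\emph{Removing the weights.} Independently for each $i$, keep $y_i$ with probability $\min(u_i,1)$, and otherwise move it to a uniformly random point of the torus. Call the resulting periodic set $Y$. The expected fraction of points moved is $\frac1{2k}\sum_i|u_i-1|\le v/2$. A pair $i\ne j$ is kept with probability at most $u_iu_j$, and otherwise its kernel value has mean $1/k$. The diagonal terms of $\Theta_q$ are at least those of $\Theta_Y$ in total. Thus $\mathbf E\,\Theta_Y(t)\le\Theta_q(t)+v$. By Fact~\ref{uo.fact} and the definition of $\delta(S)$,
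\[
\Theta_q-\Theta_\tri+v\ge0,\qquad \int_1^2(\Theta_q-\Theta_\tri+v)\,dt\ge\delta(S)-v/2 .
\]
Consequently,
\[
\int_{1/\ell}^{\log a}e^{-mt}(\Theta_q-1)\,dt\ge\int_{1/\ell}^{\log a}e^{-mt}(\Theta_\tri-1)\,dt+e^{-2m}\delta(S)-v(1+\log a).
\]
Since $\Theta_\tri-1\le Ce^{-t}/t$ and $\delta(S)\le1$, deleting the two exponential factors on the right costs at most $C\log(1+m)$. Extending that integral to infinity costs at most $C/a$.

Combine this with (\ref{early.eq}), (\ref{late.eq}), and (\ref{A.eq}), and discard the times $s>\ell^2\log a$. The terms involving $v$ are at least $av^2/4-v(1+\log a)\ge-(1+\log a)^2/a$, which proves the lemma.
\end{proof}

\begin{lemma}\label{lower.lem}
Both $\tau(S)$ and $T(S)$ are at least $\ell^2\big(A+\delta(S)-C\log^2a/a\big)$.
\end{lemma}
\begin{proof}
For $T$, take $p=0$ in Lemma~\ref{product.lem} and $m=0$ in Lemma~\ref{weights.lem}. Let $\underline\tau$ denote the resulting bound, and put $m_p=\ell^2\lambda_p$. The same two lemmas show that $\phi(\lambda_p,\underline\tau)-\chi_p^*\Gamma_S\chi_p$ is at most
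\[
\frac{C\ell^2\log(1+m_p)}{(1+am_p)^2}\quad\text{if }m_p\le a^2,\qquad\qquad \frac{C\ell^2}{m_p^2}\quad\text{if }m_p>a^2 .
\]
At most $Ckx$ nonzero frequencies have $m_p\le x$. Summing gives $2R(S)\ge\Phi(\underline\tau)-Cn\log a/a^2$, and (\ref{slope.eq}) finishes the proof.
\end{proof}

We now give the defect a geometric meaning. Let $r>2$ and $0<\eta<1/4$. A point $y$ of a set $Y$ is \emph{$(r,\eta)$-triangular} if, for some rotation $U$, the following hold in the disk of radius $r$ about $y$:
\begin{itemize}
\item every point of $Y$ lies within $\eta$ of $y+U\tri$;
\item every point of $y+U\tri$ has exactly one point of $Y$ within distance $\eta$.
\end{itemize}
A leader is $(r,\eta)$-triangular if its image in $Y_S$ is. The next lemma is proved in the appendix.

\begin{lemma}\label{rigid.lem}
Along any sequence of leader sets with $\delta(S)\to0$, and for any fixed $r,\eta$, the fraction of leaders that are $(r,\eta)$-triangular tends to one.
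\end{lemma}

\subsection{Algorithm Analysis}

\begin{theorem}\label{value.thm}
Let $k\to\infty$ and $n/k\to\infty$, at any relative rate. The minima of $\tau(S)$ and of $T(S)$ over sets of $k$ leaders both equal
\begin{equation}\label{main.eq}
\frac nk\Big(\frac1{4\pi}\log\frac nk+\beta+\frac1\kappa+w(\tri)+o(1)\Big)=\frac nk\,(A+o(1)).
\end{equation}
Algorithm~\ref{lattice.alg} attains (\ref{main.eq}) for both objectives in $O(k\log^2k)$ arithmetic operations. If also $k\ge\log^2(n/k)$, then
\begin{equation}\label{R.eq}
\min_SR(S)=\frac n{8\pi}\Big[\log\frac nk+\log\big(A+o(1)\big)+4\pi\beta\Big].
\end{equation}
\end{theorem}
\begin{proof}
Since $w(\Lambda/\ell)\to w(\tri)$, Lemmas~\ref{upper.lem} and~\ref{lower.lem} give (\ref{main.eq}).

By Poisson summation, $\Phi(\tau)/n$ is the sum over $y\in NX$ of the Fourier coefficients of $p\mapsto(\lambda_p+1/\tau)^{-1}$. The coefficient at $0$ is the first integral in (\ref{beta.eq}). Four integrations by parts bound the coefficient at $y\ne0$ by $C\tau^2|y|^{-4}$. For $\tau$ as in (\ref{main.eq}), these coefficients sum to $O(a^2/k^2)=o(1/a)$. This gives (\ref{R.eq}).
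\end{proof}

\begin{theorem}\label{crystal.thm}
Let $k\to\infty$ and $n/k\to\infty$, and let $S$ minimize $R$ or $T$ among sets of $k$ leaders. For every fixed $r,\eta$, all but $o(k)$ leaders of $S$ are $(r,\eta)$-triangular. The same holds for any sets that attain (\ref{main.eq}) for either objective.
\end{theorem}
\begin{proof}
Lemma~\ref{lower.lem} and (\ref{main.eq}) force $\delta(S)\to0$. Apply Lemma~\ref{rigid.lem}.
\end{proof}

For coherence, the periodic boundary can be dropped once $k$ is moderately large.

\begin{theorem}\label{free.thm}
On the $N\times N$ square grid with unit weights and no wrap-around edges, let $n/k\to\infty$ and $k/\log^5(n/k)\to\infty$. Then (\ref{R.eq}) holds, and the minimizers of $R$ satisfy the conclusion of Theorem~\ref{crystal.thm}.
\end{theorem}
\begin{proof}
Let primes denote quantities on this grid. Deleting edges cannot reduce variance, so $R'(S)\ge R(S)$ for every $S$. By (\ref{slope.eq}), it suffices to prove $R'(S_\Lambda)\le R(S_\Lambda)+o(n/a)$.

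Partition the grid into rectangles with sides comparable to $\ell$, each containing a leader of $S_\Lambda$. Effective resistances within a rectangle are $O(a)$~\cite{C96}. So $f(x)^2$ is at most $Ca$ times the part of $f^T(L'+\kappa D_{S_\Lambda})f$ that lies in the rectangle of $x$. Hence $\Gamma'(x,x)\le Ca$ and $T'\le Ca\ell^2$.

Let $x$ be at distance $d\ge1$ from the boundary. Put $f=\Gamma'(\cdot,x)$ and $\zeta(y)=(1-\|y-x\|_\infty/d)_+$. Then $\|f\|^2\le T'f(x)$, and $\zeta f$ vanishes on the boundary, so
\[
(\zeta f)^T(L+\kappa D_{S_\Lambda})(\zeta f)=f(x)+\sum_{\text{edges }yz}f(y)f(z)(\zeta(y)-\zeta(z))^2\le f(x)\big(1+CT'/d^2\big).
\]
Cauchy--Schwarz gives $\Gamma(x,x)\ge f(x)/(1+CT'/d^2)$. Therefore $\Gamma'(x,x)-\Gamma(x,x)\le Ca\min\{1,a\ell^2/d^2\}$, which also holds for $d=0$. The sum over $x$ is $O(Na^{3/2}\ell)=O(na^{3/2}/\sqrt k)=o(n/a)$.
\end{proof}

When the triangular pattern fits both the torus and the agents, no approximation remains.

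\begin{theorem}\label{exact.thm}
Let $X=\tri$, as for the six-neighbor mesh with equal weights. Let $k=i^2+ij+j^2\ge1$ for integers $i,j$. There is an $N_0$, depending on $k,\omega,\kappa$, such that for every multiple $N\ge N_0$ of $k$, every minimizer of $R$ is exactly a translate of a triangular sublattice of $X$ that contains $NX$.
\end{theorem}
\begin{proof}
In this proof, constants may depend on $k$. Suppose there are counterexamples $S$ with $N\to\infty$, translated so that the first leader is at $0$. Since $k$ is the norm of an Eisenstein integer, Algorithm~\ref{lattice.alg} finds a triangular $\Lambda$. Lemmas~\ref{upper.lem} and~\ref{lower.lem} give $\delta(S)\to0$. By Lemma~\ref{rigid.lem}, along a subsequence the positions $\xi=(x_1/N,\dots,x_k/N)$ converge on $\mathbb T=\mR^2/X$ to the points $\xi^0$ of a triangular lattice $\Lambda_0\supset X$ of index $k$. Since $k$ divides $N$, we have $N\Lambda_0\subset X$, so $N\xi^0$ is a feasible leader set.

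\emph{A smooth formula for $R$.} Let $g$ and $h$ be the convolution kernels of $L^+$ and $(L^+)^2/n$. Let $G=[g(x_i-x_j)]+I/\kappa$, $H=[h(x_i-x_j)]$, and $g_x=(g(x-x_i))_i$. Solving (\ref{thomson.eq}) for a unit vector gives
\[
\Gamma_S(x,x)=g(0)-g_x^TG^{-1}g_x+\frac{(1-\one^TG^{-1}g_x)^2}{\one^TG^{-1}\one}.
\]
Over $x\in V$, the average of $g_x$ is $0$ and that of $g_xg_x^T$ is $H$. Write $G=bI+M$, where $M$ has zero diagonal and $b=g(0)+1/\kappa\to\infty$. Averaging and expanding in $1/b$ gives
\[
\frac{2R(S)}n=g(0)+\frac bk+\frac{\one^TM\one}{k^2}+\frac1b\,Q(1/b,M,H),
\]
where $Q$ is a fixed rational function, smooth for bounded $M,H$ and small $1/b$. Note that $h(0)=n^{-2}\sum_{p\ne0}\lambda_p^{-2}\le C$.

Lemma~\ref{smooth.lem} in the appendix now shows that, in a fixed neighborhood of $\xi^0$,
\[
2R(S)/n=g(0)+b/k+F_N(\xi)+O(N^{-3}),
\]
where $F_N$ is smooth and is invariant under translations, permutations, and $\xi\mapsto-\xi$. Moreover, $F_N$ converges in $C^2$ to
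\[
W(\xi)=\frac1{k^2}\int_0^\infty\sum_{i\ne j}\big(K_t^{\mathbb T}(\xi_i-\xi_j)-1\big)\,dt,
\]
where $K_t^{\mathbb T}$ is the $X$-periodization of $K_t$. A lattice is symmetric under inversion through each of its points, so $\nabla F_N(\xi^0)=0$.

\emph{Nondegeneracy.} By Fact~\ref{uo.fact}, $\xi^0$ minimizes the integrand of $W$ for each $t$, so each integrand has a positive semidefinite Hessian there. A displacement $u$ that is null for the Hessian of $W$ is therefore null for every $t$. Extend $u$ periodically to $\Lambda_0$. For all $t>0$,
\[
\sum_{y\in\Lambda_0/X}\ \sum_{e\in\Lambda_0\setminus\{0\}}e^{-|e|^2/4t}\Big[\big(e\cdot(u_{y+e}-u_y)\big)^2-2t\,|u_{y+e}-u_y|^2\Big]=0 .
\]
As $t\to0$, the terms with shortest $e$ dominate the others exponentially, so their sum must vanish as a polynomial in $t$. Its linear coefficient shows that $u_{y+e}=u_y$ for all shortest $e$. Thus $u$ is a translation.

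With $\xi_1=0$ fixed and $N$ large, it follows that $F_N(\xi)\ge F_N(\xi^0)+c\|\xi-\xi^0\|^2$ near $\xi^0$. Since $S\ne N\xi^0$, we have $\|\xi-\xi^0\|\ge c/N$. Hence $2R(S)/n-2R(N\xi^0)/n\ge cN^{-2}-CN^{-3}>0$, contradicting optimality.
\end{proof}

\section{Examples}\label{examples.sec}

For a lattice of modulus $z$, Kronecker's limit formula gives $4\pi w=2\gamma-\log\big(16\pi^2\operatorname{Im}z\,|\eta_D(z)|^4\big)$, where $\eta_D$ is Dedekind's function. Thus
\[
w(\tri)=\frac1{4\pi}\Big(2\gamma-\log\frac{3\,\Gamma(1/3)^6}{2\pi^2}\Big)\approx-0.2287,\qquad w(\mathbb Z^2)\approx-0.2270 .
\]

On the square grid, the classical expansion of the lattice Green function gives $\beta=\log32/(4\pi)$, and (\ref{R.eq}) becomes (\ref{square.eq}). For noise-corrupted leaders, $C_\tri$ is multiplied by $e^{4\pi/\kappa}$. If horizontal and vertical links have weights $\omega_1$ and $\omega_2$, the optimal pattern in grid coordinates is a triangular lattice stretched horizontally by $\sqrt{\omega_1/\omega_2}$. On the triangular mesh with $k=3^i4^j$, the lattice in Theorem~\ref{exact.thm} is unique, so Algorithm~\ref{lattice.alg} returns an exact optimum for the values of $N$ in that theorem.

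By Theorem~\ref{crystal.thm}, a square array of leaders does not attain (\ref{main.eq}). Its loss is small, however. When $k$ is a perfect square, the proof of Lemma~\ref{upper.lem} applies to the square array on the square grid and bounds the loss in $A$ by $0.0017+o(1)$.

Most of (\ref{square.eq}) does not depend on Fact~\ref{uo.fact}. In Lemma~\ref{weights.lem} one may instead use the elementary bound $\Theta_q(t)\ge\max\{1,(4\pi t)^{-1}\}$. This gives the lower bound without the defect term and with $(\gamma-1-\log4\pi)/(4\pi)$ in place of $w(\tri)$. It places the constant in (\ref{square.eq}) between $1.668$ and $1.807$. Universal optimality closes this gap and identifies the pattern.

\section{Conclusion}\label{conclusion.sec}

In two-dimensional lattice formations with many sparse leaders, the triangular lattice plays the role that even spacing plays on a ring. It is asymptotically optimal for coherence and convergence rate at once, with or without leader noise, and it is the only local pattern with this property.

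Our exact result requires $N$ to be large in terms of $k$. We do not know whether the triangular pattern is exactly optimal at a fixed large spacing on arbitrarily large compatible tori. Random edge weights and three-dimensional formations also remain open.

\section*{APPENDIX}

\noindent\emph{Proof of Lemma~\ref{rigid.lem}.}
All counts are per period, and $o(k)$ means a count whose ratio to $k$ tends to zero. Choose sets $Y$ that differ from $Y_S$ in $o(k)$ points and satisfy $\int_1^2(\Theta_Y-\Theta_\tri)\,dt\to0$. It suffices to argue along a subsequence of any given subsequence. The integrand is nonnegative, so we may assume it tends to zero for almost every $t\in(1,2)$.

Let $\nu_Y$ give mass $1/k$ to the distance $|y_i-y|$, for each $i$ and each $y\in Y\setminus\{y_i\}$. Then $\int e^{-x^2/4t}d\nu_Y(x)\to\int e^{-x^2/4t}d\nu_\tri(x)$ for almost every $t\in(1,2)$. Convergence at a larger value of $t$ controls the tails. So every vague limit of $\nu_Y$ has the same transform as $\nu_\tri$ at these $t$. By analyticity and uniqueness of Laplace transforms, $\nu_Y\to\nu_\tri$ vaguely on $[0,\infty)$.

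Let $d$ be the minimum distance of $\tri$, and fix a small $\epsilon>0$. Call two points \emph{neighbors} if their distance is within $\epsilon$ of $d$. Call a point \emph{crowded} if another point lies within $d-\epsilon$ of it, and \emph{clean} otherwise. There are $6k+o(k)$ ordered pairs of neighbors. There are $o(k)$ pairs at distance at most $d-\epsilon$, and hence $o(k)$ crowded points.

A point has at most six clean neighbors, since seven would include two that subtend an angle at most $2\pi/7$. So there are $o(k)$ neighbor pairs with exactly one crowded point. To count pairs of crowded neighbors, divide the torus into equal parallelograms of diameter between $c$ and $d/2$, and let $b_j$ be the number of crowded points in cell $j$. The number of such pairs is at most
\[
C\sum_jb_j^2=C\sum_jb_j+C\sum_jb_j(b_j-1)=o(k).
\]
Therefore all but $o(k)$ points are clean and have exactly six clean neighbors. Call these points \emph{regular}. The six neighbors of a regular point lie within $O(\epsilon)$ of a regular hexagon of side $d$ centered at it.

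The neighbor graph on clean points has degree at most six. Hence, for all but $o(k)$ points $y$, every clean point within $2r+4$ steps of $y$ is regular. The hexagons of two adjacent regular points contain each other's centers, so they are aligned up to $O(\epsilon)$. By induction, there is a rotation $U$ such that every site of $y+U\tri$ within distance $r+1$ of $y$ has a clean point within $O_r(\epsilon)$. Any further point within distance $r$ of $y$ would lie within $d/\sqrt3+O_r(\epsilon)$ of one of these clean points, which is impossible. For small $\epsilon$, the point $y$ is thus $(r,\eta)$-triangular in $Y$.

Finally, triangular points are $d/2$-separated. Each of the $o(k)$ points in which $Y$ and $Y_S$ differ therefore affects only $O_r(1)$ of them. \hfill$\blacksquare$

\begin{lemma}\label{smooth.lem}
There are even smooth functions $g_N,h_N$ on $\mathbb T$ with the following properties on each compact subset of $\mathbb T\setminus\{0\}$. They converge in $C^2$, and $g_N\to\int_0^\infty(K_t^{\mathbb T}-1)\,dt$. For $x/N$ in that subset, $g(x)=g_N(x/N)+O(N^{-3})$ and $h(x)=h_N(x/N)+O(N^{-3})$.
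\end{lemma}
\begin{proof}
The two kernels are $\int_0^\infty(s/n)^j\big(e^{-sL}(0,x)-1/n\big)ds$ for $j=0,1$. Split the integral at $s_0=N^{3/2}$. For $s\le s_0$, a Chernoff bound gives $e^{-sL}(0,x)\le Ce^{-c\sqrt N}$. This part is thus a constant tending to zero, up to an error $O(N^{-3})$.

Expand the other part in frequencies. Those outside a small fixed disk contribute an exponentially small amount. The rest form a cosine polynomial in $x/N$. Together with the constant, this polynomial defines $g_N$ or $h_N$.

By (\ref{symbol.eq}) and $n|p|^2\ge c$, replacing $\lambda_p$ by $|p|^2$ changes the coefficient of $p\ne0$ by at most $Cn^{-1}e^{-cs_0|p|^2}$. It changes the polynomial in $C^2$ by at most
\[
\frac Cn\sum_{p\ne0}N^2|p|^2e^{-cs_0|p|^2}\le\frac{CN^2}{s_0^2}\to0 .
\]
After we restore the exponentially small high frequencies, Poisson summation turns the modified polynomial into $\int_{s_0/n}^\infty t^j(K_t^{\mathbb T}-1)\,dt$. This converges in $C^2$ away from $0$.
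\end{proof}

\end{document}
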